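# Krylov-subspace recycling under rotating eigenvectors: a recursive three-stage method and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work bounds, from both sides, the number of matrix–vector products needed to solve a symmetric-positive-definite system using a subspace recycled from an earlier matrix. Let the earlier matrix have condition number $\kappa$, and let the subspace approximate its solutions with constant $K\ge2$; for an invariant subspace, $K$ is the deflated condition number. Let the new matrix lie within distance $\delta\le 1/25$ in a resolvent metric that allows all eigenvectors to rotate by an angle $\delta$. The augmented conjugate-gradient method can then require on the order of $\delta\sqrt\kappa$ iterations. We give a recursive three-stage method that, in exact arithmetic, reaches relative energy error $\epsilon$ with $O\big(\sqrt K(\kappa/K)^{\gamma_+}\log\frac1{\delta\epsilon}\big)$ products and never forms the new reduced matrix. If $\kappa/K\ge(8/\delta)^4$ and the dimension is unrestricted, every algorithm, deterministic or randomized, needs this order of products in the worst case with an exponent $\gamma_-$ in place of $\gamma_+$. Both exponents satisfy $|1/\gamma_\pm-\log_2(1/\delta)|\le3$. The same exponents apply when the earlier matrix is known completely.

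## 1. Introduction

This work studies the cost of solving a sequence of symmetric-positive-definite (SPD) linear systems whose matrix changes slowly. Krylov-subspace recycling lowers this cost by carrying a subspace from one solve to the next [22]. Deflation methods retain approximate eigenvectors [16, 18]. Carlberg, Forstall, and Tuminaro [2] instead retain a basis computed by proper orthogonal decomposition (POD). Because assembling the reduced matrix costs one matrix–vector product per basis vector whenever the matrix changes, they also proposed a three-stage algorithm that avoids this assembly.

All of these methods raise the same questions: how slowly must the matrix vary, and how much can recycling save? Theorem 4.1 of Ref. [2] shows that the reduced matrix stays well conditioned under small changes. If the basis contains the lowest mode, that bound is informative for normwise relative changes below $1/\kappa$, where $\kappa$ is the condition number. Other analyses treat perturbed invariant subspaces [7, 14, 21] and perturbed spectral preconditioners [8]. Most recently, Diouane et al. [6] compared deflation with spectral preconditioning by a first-order expansion in the change of the matrix.

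The closest result is due to Kahl and Rittich [13, Proposition 4.3]. Suppose that exact deflation leaves condition number $K$, and that the recycled subspace makes an angle $\delta$ with the invariant subspace. They bound the effective condition number by $(\sqrt K+\sqrt\kappa\sin\delta)^2$. For a fixed angle, the resulting iteration bound still grows like $\sqrt\kappa$, as it does without recycling. Lower bounds on the number of products are known for a single system [4, 15, 20], but they do not account for recycled data.

We show that the exponent $1/2$ is not inherent. The contributions are as follows.

- We measure the change of the matrix in a metric that is small when the POD subspaces at all truncation levels change little (Proposition 2.1).
- We show that the augmented conjugate-gradient (CG) method can gain as little as a constant factor under such changes (Proposition 2.2).
- We prove that the optimal exponent is $1/(\log_2(1/\delta)+O(1))$ (Theorem 3.1). The proof has two parts:
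  - *an algorithm* that uses only the old basis, the old reduced matrix, and products with the new matrix (Theorem 4.1), and
  - *hard instances* on which no algorithm does substantially better (Lemmas 5.1 and 5.2).

Section 2 formulates the problem, Section 3 states the main result, Section 4 presents the algorithm, Section 5 presents the hard instances, and Section 6 concludes. All proofs appear in Appendix A. Throughout, $\log$ has base two, $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_A^2=x^TAx$, and $T_k$ is the Chebyshev polynomial of degree $k$. Eigenvalues are numbered in increasing order. Arithmetic is exact.

## 2. Problem formulation

Consider SPD systems $A_jx_j^\star=b_j$, $j=1,\dots,p$, of dimension $n$. Let $A$ denote the matrix for which the recycled basis was computed, and let $A'x^\star=b$ denote the current system. We seek an inexact solution $x$ with

$$\|x^\star-x\|_{A'}\le\epsilon\|x^\star\|_{A'}.\tag{2.1}$$

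If a split preconditioner is used, $A$ and $A'$ denote the preconditioned matrices. We scale the problem so that

$$\kappa^{-1}I\preceq A\preceq I.\tag{A1}$$

### 2.1. Recycled data

The recycled data consist of a basis $Y\in\mathbb R^{n\times y}$ with orthonormal columns and the old reduced matrix $\hat A=Y^TAY$. We measure the quality of $\mathcal Y=\operatorname{range}(Y)$ by its Galerkin error for the *old* matrix:

$$\min_{z\in\mathcal Y}\|A^{-1}f-z\|_A^2\le K\|f\|^2\quad\text{for all }f\in\mathbb R^n.\tag{A2}$$

Equivalently, $0\preceq A^{-1}-Y\hat A^{-1}Y^T\preceq KI$. This condition concerns all right-hand sides, including those not yet encountered.

Three cases illustrate it.

1. POD in the metric $A$, with the columns of $A^{-1}$ as snapshots, yields the lowest $y$ eigenvectors. Then $K=1/\lambda_{y+1}(A)$.
2. Suppose an orthonormal basis $W$ has the weak approximation property $I-WW^T\preceq KA$, which governs augmented CG [13]. Then $\mathcal Y=\operatorname{range}(A^{-1}W)$ satisfies (A2); take $z=A^{-1}WW^Tf$.
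3. If $Y=I$, the old matrix is known completely, and (A2) holds with $K=0$.

### 2.2. Distance between system matrices

For $\sigma>0$, let $\Phi_\sigma(A)=\sigma(A+\sigma I)^{-1}$. This is a smoothed projector onto the POD modes of case 1 whose eigenvalues lie below $\sigma$. We define the metric

$$d(A,A')=\sup_{\sigma>0}\|\Phi_\sigma(A)-\Phi_\sigma(A')\|$$

and assume that

$$d(A,A')\le\delta.\tag{A3}$$

Theorem 3.5 of Ref. [2] bounds the distance between two POD subspaces in terms of a spectral separation. The metric $d$ compares the subspaces at all truncation levels and needs no separation.

**Proposition 2.1.** *Let $A$ and $A'$ be SPD, let $d=d(A,A')$, and let $\eta>0$. Denote by $P_a$ and $P'_a$ their spectral projectors for the interval $(0,a]$.*

1. *If $A'=D^TAD$, then $d\le\max\{\|D-I\|,\|D^{-1}-I\|\}$.*
2. *If $e^{-\eta}A\preceq A'\preceq e^\eta A$, then $d\le\eta/4$.*
3. *If $\|(I-P'_{e^\eta a})P_a\|\le\theta$ and $\|(I-P_{e^\eta a})P'_a\|\le\theta$ for all $a>0$, then $d\le\theta+\eta/4$. Conversely, both norms are always at most $d\coth(\eta/4)$.*
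4. *If $d\le1/25$, then $5/6\le\lambda_i(A')/\lambda_i(A)\le6/5$ for every $i$.*

Thus (A3) formalizes the usual premise of recycling: eigenvalues change by small relative amounts, and invariant subspaces turn through small angles. It includes rotations and the other multiplicative perturbations of relative perturbation theory [12].

The normwise assumption $\|A'-A\|\le\delta$ would be too weak to lower the exponent. It allows $A=\operatorname{diag}(1,\kappa^{-1}I)$ and $A'=\operatorname{diag}(1,H)$ for any $H$ with spectrum in $[\kappa^{-1},\delta]$, and then $A$ carries no information about $H$.

### 2.3. Augmented conjugate-gradient method

With an SPD preconditioner $M$, augmented CG iterates with the operator $M^{-1}A'\Pi$, where $\Pi=I-Y(Y^TA'Y)^{-1}Y^TA'$ [2, 18]. Its effective condition number is the ratio of the extreme nonzero eigenvalues of this operator.

**Proposition 2.2.** *Let $0<\delta\le1$, and consider the matrices $A'=QAQ^T$ with $Q$ orthogonal and $\|Q-I\|\le\delta$.*

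1. *Fix any SPD matrices $A$ and $M$ and any subspace $\mathcal Y$ of dimension $y<n$. For some such $A'$, the effective condition number is at least $\sin^2(\delta)\,\lambda_{n-y}(A)/\lambda_1(A)$.*
2. *Let $A=\operatorname{diag}(\kappa^{-1}I_y,I_y)$ with $\kappa>1$, let $\mathcal Y$ be its lowest eigenspace, and let $M=I$. Put $\kappa'=1+(\kappa-1)\sin^2\delta$. For each $1\le k<y$, there are such an $A'$ and a vector $b$ for which the relative energy error after $k$ iterations equals $1/T_k\big(\frac{\kappa'+1}{\kappa'-1}\big)$.*

In part 2 the subspace is ideal for the old matrix. Nevertheless, for small $\delta\gg\kappa^{-1/2}$, augmented CG needs about $\frac12\delta\sqrt\kappa\ln(2/\epsilon)$ iterations. Part 1 concerns condition numbers only and does not exclude gains from clustered eigenvalues. The lower bounds of the next section cover such gains as well.

## 3. Complexity of recycling

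An algorithm receives $\kappa,K,\delta,\epsilon,Y,\hat A$, and $b$. It accesses $A'$ through adaptively chosen matrix–vector products, and all other computation is free.

Let $\mathcal N_K$ be the least number of products with which some algorithm, possibly randomized, satisfies (2.1) with probability at least $2/3$ on every instance of (A1)–(A3), for all $n$ and $y$. Let $\mathcal N_{\rm full}$ be the corresponding number when $Y=I$.

**Theorem 3.1.** *Let $0<\delta\le1/25$ and $0<\epsilon\le1/2$, and define*

$$\gamma_-=\frac1{\log(8/\delta)},\qquad\gamma_+=\frac1{\log(1/(6\delta))},\qquad m=\left\lceil\frac{\log(1/\epsilon)}{\log(1/\delta)}\right\rceil.$$

*(a) For $2\le K\le\kappa$,*

$$\frac1{400}\sqrt K\Big(\frac\kappa K\Big)^{\gamma_-}\log\frac1{\delta\epsilon}\;\le\;\mathcal N_K\;\le\;48\sqrt K\Big(\frac\kappa K\Big)^{\gamma_+}\log\frac1{\delta\epsilon},$$

*where the lower bound requires $\kappa/K\ge(8/\delta)^4$.*

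*(b) For $\kappa\ge1$,*

$$\frac1{32}\,m\,\kappa^{\gamma_-}\;\le\;\mathcal N_{\rm full}\;\le\;32\,m\,\kappa^{\gamma_+},$$

*where the lower bound requires $\kappa\ge(8/\delta)^4$.*

*The upper bounds are achieved by the deterministic algorithm of Section 4. The lower bounds remain valid if each product may be taken with either $A$ or $A'$, and if the success probability need only exceed $1/100$.*

**Remark 1.** For $\delta=10^{-3}$, the exponent lies between $0.077$ and $0.136$. If $\kappa/K=\delta^{-t}$ with $t>4$ fixed and $\delta\to0$, both powers in part (a) tend to $2^t$, so the bounds agree up to an absolute constant. In this regime, each additional factor $1/\delta$ in the condition number doubles the cost.

**Remark 2.** In the hard instances for part (b), $A$ is deterministic and $A'$ is random. Independent copies of $A'$ form an arbitrarily long sequence within distance $\delta$ of $A$. The lower bound applies to every member of this sequence, whatever was stored from the preceding solves.

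If the matrices drift without bound, the basis must occasionally be rebuilt. A standard randomized subspace iteration [11] gives the following total cost.

**Corollary 3.2.** *Let each of $A_1,\dots,A_p$ satisfy (A1) and have at most $y$ eigenvalues below $1/K$, where $2\le K\le\kappa$ and $1\le y<n$. Suppose $d(A_{j-1},A_j)\le\delta_0$ for all $j$, with $\delta_0>0$. Given these parameters, and $\delta,\epsilon$ as in Theorem 3.1, all $p$ systems can be solved to tolerance $\epsilon$, with probability at least $0.99$, using*

$$O\left(\sqrt K\left[p\Big(\frac\kappa K\Big)^{\gamma_+}\log\frac1{\delta\epsilon}+\Big(1+\frac{p\delta_0}\delta\Big)\,y\log(np\kappa)\right]\right)$$

*products, including those spent on computing bases.*

## 4. Recursive three-stage algorithm

A correction computed from the old data is misaligned by an angle $\delta$. A large correction along a low mode therefore creates a much larger energy error in the high modes. The algorithm limits this effect by descending through the spectrum in steps of about a factor $\delta$. Given shifts $\sigma_0>\sigma_1>\dots>\sigma_L>0$, define

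$$H_l=A'+\sigma_lI,\qquad R_l=Y(\hat A+\sigma_lI)^{-1}Y^T,\qquad\mu_l=\sigma_{l-1}-\sigma_l.$$

Level $l$ improves an approximate solution $x$ of a system $H_lx=c$.

Avoiding the new reduced matrix and exploiting the ordering of the basis are ideas of Ref. [2], although the stages here are different. The recursion has the shape of a multigrid W-cycle [10], and stages 1 and 3 are inexact proximal-point steps [17]. Recursive preconditioning along a chain of shifts also appears in Ref. [5].

### 4.1. Stage 1

The first stage damps the error in the modes above $\sigma_{l-1}$. It applies level $l-1$, starting from $x$, to the system $H_{l-1}z=c+\mu_lx$.

### 4.2. Stage 2

The second stage applies the reduced correction $x\leftarrow x+R_l(c-H_lx)$, at the cost of one product with $A'$. If $\hat A$ has been diagonalized once, the reduced solve is a diagonal scaling.

### 4.3. Stage 3

The third stage repeats stage 1. This removes the error that stage 2 introduced into the high modes.

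### 4.4. Overall algorithm

Level 0 applies a polynomial $q$, specified below.

> **Algorithm 1:** `cycle`$(l,c,x)$
>
> 1. If $l=0$, return $x+q(H_0)(c-H_0x)$.
> 2. *Stage 1:* $x\leftarrow$ `cycle`$(l-1,\;c+\mu_lx,\;x)$.
> 3. *Stage 2:* $x\leftarrow x+R_l(c-H_lx)$.
> 4. *Stage 3:* $x\leftarrow$ `cycle`$(l-1,\;c+\mu_lx,\;x)$.
> 5. Return $x$.

The next result shows that errors do not accumulate across levels.

**Theorem 4.1.** *Assume (A2), (A3), and*

$$\|H_0-H_0^2q(H_0)\|\le\tfrac23\sigma_0,\qquad\sigma_l\ge5(\delta+K\sigma_{l-1})\sigma_{l-1}\quad(1\le l\le L).\tag{4.1}$$

*Then `cycle`$(l,c,x)$ returns $x+B_l(c-H_lx)$, where $B_l$ is a symmetric matrix satisfying*

$$\|H_l-H_lB_lH_l\|\le\tfrac23\sigma_l,\qquad0\le l\le L.$$

For part (a) of Theorem 3.1, we take $k=\lceil11\sqrt K\rceil$ and

$$\sigma_0=\frac1{60K},\qquad\sigma_l=\sigma_{l-1}\max\{6\delta,\,30K\sigma_{l-1}\},\qquad t-t^2q(t)=\frac{3}{5k^2}\Big(1-T_k\big(1-\tfrac53t\big)\Big).\tag{4.2}$$

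The last formula, a form of the Fejér kernel, defines a polynomial $q$ of degree $k-2$ because $T_k(1)=1$ and $T_k'(1)=k^2$. For part (b), we take

$$\sigma_l=(6\delta)^l,\qquad q=\tfrac12.\tag{4.3}$$

In both cases, $L$ is the first index with $\sigma_L\le\delta/(2\kappa)$. The solver starts from $x=0$ and performs the update

$$x\leftarrow\texttt{cycle}(L,\;b+\sigma_Lx,\;x)\tag{4.4}$$

$m$ times. Each update multiplies the energy error by at most $\delta$ and performs $2^L-1$ reduced corrections. With the parameters (4.2), the dense basis is therefore needed only about once per $11\sqrt K$ products.

As an example, take $\kappa=10^{12}$ and $\delta=\epsilon=10^{-3}$ in part (b). Then $L=7$, and the solver uses 255 products. For the same parameters and large $y$, Proposition 2.2 gives instances on which augmented CG needs about 3800 iterations.

## 5. Hard instances

Classical lower bounds use a tridiagonal matrix, through which information advances by one index per product [15]. Here the tridiagonal matrix must also be close to a block-diagonal matrix, so that the old data provide no shortcut. We construct it by running cyclic reduction backward. The result resembles the hierarchical Jacobi matrices of Ref. [1].

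**Lemma 5.1.** *Let $0<\delta\le1/25$, $\alpha=\delta/2$, and $\Lambda=8/\delta$. Let $r,h\ge1$ and $L\ge0$ be integers, and put $N=r2^L(h+1)$. Let $\Theta$ be an $h\times h$ SPD tridiagonal Toeplitz matrix with off-diagonal entries $-1$, and let $f=\Theta^{-1}e_1$. There is a tridiagonal matrix $J=D^TGD$, indexed by $0,\dots,N$, with the following properties.*

1. *$G$ is block diagonal. At the multiples of $h+1$ it has scalar blocks in $[\alpha^2,\Lambda^L]$. Between them it has the blocks $\Lambda^{L+1}(\|f\|^2/f_h)\Theta$.*
2. *$\|D-I\|\le\delta$ and $\|D^{-1}-I\|\le\delta$.*
3. *$(J^{-1})_{0N}^2\ge\frac12\alpha^{2r-2}(J^{-1})_{00}(J^{-1})_{NN}$.*

To cover arbitrary algorithms, we place a random rotation on each link of the chain. Random rotations are a standard way to hide information in such bounds [4, 20]. The following lemma, an analogue of pointer chasing, shows that the links must be crossed one at a time.

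**Lemma 5.2.** *Let $s=802N^3$, and let $W_1,\dots,W_N$ be independent Haar-distributed orthogonal $s\times s$ matrices. Fix a unit vector $v_0$, and put $v_i=W_iv_{i-1}$. In each of $N-1$ rounds, an algorithm chooses vectors $c_i,c_i'$ for all $i$ and then receives all $W_ic_i$ and $W_i^Tc_i'$. Any unit vector $u$ that it outputs satisfies*

$$\mathbb P\big[(u^Tv_N)^2\ge\tfrac12\big]\le\tfrac1{100}.$$

## 6. Conclusions

When the matrix moves a distance $\delta\le1/25$, recycling can lower the exponent on the recycled part of the condition number from $1/2$ to about $1/\log(1/\delta)$. In high dimension, even complete knowledge of the old matrix cannot lower it substantially further. Augmented CG does not realize this gain in the worst case, whereas a three-stage recursion over shifts does.

Several questions remain open. The exact exponent for a fixed $\delta$ is not determined. The hard instances have dimension $O(N^4)$, so the lower bounds do not address small bases that are cheap to rebuild. Finally, the algorithm requires bounds on $\kappa$, $K$, and $\delta$, and we have neither analyzed nor tested it in finite precision.

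## Appendix A. Proofs

**Proof of Proposition 2.1.** Fix $\sigma$, and write $\Phi=\Phi_\sigma(A)$ and $\Phi'=\Phi_\sigma(A')$.

*Part 1.* We have $\Phi-\Phi'=\sigma^{-1}\Phi(A'-A)\Phi'$ and $A'-A=(I-D^{-T})A'+A(D-I)$. Hence

$$\Phi-\Phi'=\Phi(I-D^{-T})(I-\Phi')+(I-\Phi)(D-I)\Phi'.$$

Let $\beta$ be the stated maximum. For unit vectors $u$ and $v$,

$$|u^T(\Phi-\Phi')v|\le\beta\big(\|\Phi u\|\,\|(I-\Phi')v\|+\|(I-\Phi)u\|\,\|\Phi'v\|\big)\le\beta.$$

The last step uses the Cauchy–Schwarz inequality and $\Phi^2+(I-\Phi)^2\preceq I$, which also holds for $\Phi'$.

*Part 2.* For $t>0$, the function $\xi\mapsto1/(1+e^\xi t)$ is $\frac14$-Lipschitz. Therefore

$$\|\Phi_\sigma(e^{\pm\eta}A)-\Phi_\sigma(A)\|\le\eta/4.\tag{A.1}$$

The claim follows from $\Phi_\sigma(e^\eta A)\preceq\Phi'\preceq\Phi_\sigma(e^{-\eta}A)$.

*Part 3.* Orthogonal projectors satisfy $P-P'\preceq\|(I-P')P\|\,I$. To see this, let $(P-P')v=\lambda v$ with $\lambda>0$ and $v\ne0$. Then $Pv\ne0$, $(I-P')Pv=\lambda(I-P')v$, and $P(I-P')v=\lambda Pv$. Thus $\lambda^2$ is an eigenvalue of $P(I-P')P$.

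It follows that $P_a\preceq P'_{e^\eta a}+\theta I$. Integrating against the probability measure $\sigma(\sigma+a)^{-2}\,da$ on $(0,\infty)$ gives

$$\Phi\preceq\Phi_\sigma(e^{-\eta}A')+\theta I\preceq\Phi'+(\theta+\eta/4)I,$$

by (A.1). Exchanging $A$ and $A'$ gives the bound on $d$.

For the converse, take $\sigma=ae^{\eta/2}$. The eigenvalues of $\Phi$ on $\operatorname{range}(P_a)$ exceed those of $\Phi'$ on $\operatorname{range}(I-P'_{e^\eta a})$ by at least $\tanh(\eta/4)$. The $\sin\theta$ theorem [3] bounds $\|(I-P'_{e^\eta a})P_a\|$ by $\|\Phi-\Phi'\|$ divided by this gap. The other norm is handled symmetrically.

*Part 4.* Weyl's inequality with $\sigma=\lambda_i(A)$ gives $|(1+\lambda_i(A')/\lambda_i(A))^{-1}-\frac12|\le\frac1{25}$. The ratio therefore lies in $[23/27,27/23]\subset[5/6,6/5]$. $\square$

**Proof of Proposition 2.2.** Let $Z$ be an orthonormal basis of $\mathcal Y^\perp$. Block elimination gives $A'\Pi=ZSZ^T$ with $S=(Z^TA'^{-1}Z)^{-1}$. The nonzero eigenvalues of $M^{-1}A'\Pi$ are thus the stationary values of

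$$\rho(u)=\frac{u^TM^{-1}u}{u^TA'^{-1}u},\qquad u\in\mathcal Y^\perp.$$

*Part 1.* Let $u$ minimize $u^TM^{-1}u$ over unit vectors in $\mathcal Y^\perp$, with minimum $\nu$. Let $v$ be a lowest unit eigenvector of $A$. A plane rotation $Q$ through an angle at most $\delta$ achieves $|u^TQv|\ge\sin\delta$. Then $\rho(u)\le\nu\lambda_1(A)/\sin^2\delta$. The span of the highest $y+1$ eigenvectors of $A'$ contains a nonzero $w\in\mathcal Y^\perp$, and $\rho(w)\ge\nu\lambda_{n-y}(A)$. Dividing the two bounds gives the claim.

*Part 2.* Rotate the plane of $e_i$ and $e_{y+i}$ through $\theta_i\in[0,\delta]$. Then $S^{-1}=\operatorname{diag}(1+(\kappa-1)\sin^2\theta_i)$. Choose the angles so that the spectrum of $S$ contains the $k+1$ Chebyshev extreme points of $[1/\kappa',1]$.

For $b=Zc$, augmented CG has the same relative energy errors as CG applied to $Sw=c$. By Greenbaum's theorem [9], some $c$ makes the $k$th relative error equal to $\min_\phi\max_i|\phi(\lambda_i(S))|$, where $\deg\phi\le k$ and $\phi(0)=1$. By alternation, this minimum is the stated value. $\square$

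**Proof of Theorem 4.1.** Write $S_l=H_l-H_lB_lH_l$. The case $l=0$ holds with $B_0=q(H_0)$. Assume the claim for $l-1$, and abbreviate $\sigma=\sigma_{l-1}$, $\tau=\sigma_l$, and $\mu=\sigma-\tau$.

*Step 1: accuracy of the old data.* Let $C=A^{-1}$ and $C_Y=Y\hat A^{-1}Y^T$. Since $Y^TY=I$, we have $R_{l-1}=C_Y(I+\sigma C_Y)^{-1}$. Therefore

$$(A+\sigma I)^{-1}-R_{l-1}=(I+\sigma C)^{-1}(C-C_Y)(I+\sigma C_Y)^{-1},$$

which has norm at most $K$ by (A2). By (A3) and (4.1), the matrix $E=H_{l-1}^{-1}-R_{l-1}$ satisfies

$$\|E\|\le\frac\delta\sigma+K\le\frac\tau{5\sigma^2}.\tag{A.2}$$

*Step 2: error propagation.* Because $c+\mu x-H_{l-1}x=c-H_lx$, stages 1 and 3 perform $x\leftarrow x+B_{l-1}(c-H_lx)$. Each multiplies the error by $F=I-B_{l-1}H_l$. The cycle therefore has the stated form, with $I-B_lH_l=F(I-R_lH_l)F$. It follows that

$$S_l=(H_lF)(H_l^{-1}-R_l)(H_lF).\tag{A.3}$$

Since $H_lF$ is symmetric, so are $S_l$ and $B_l$.

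Put $X=H_lH_{l-1}^{-1}=I-\mu H_{l-1}^{-1}$, so that $0\prec X\preceq I$. Substituting $B_{l-1}=H_{l-1}^{-1}-H_{l-1}^{-1}S_{l-1}H_{l-1}^{-1}$ gives

$$H_lF=\mu X+XS_{l-1}X=XV=V^TX,\qquad V=\mu I+S_{l-1}X.\tag{A.4}$$

The induction hypothesis gives $\|V\|\le\frac53\sigma$.

*Step 3: an exact identity.* Put $\tilde X=I-\mu R_{l-1}=X+\mu E$. Then

$$X^{-1}=I+\mu H_l^{-1},\qquad\tilde X^{-1}=I+\mu R_l,\qquad\|\tilde X^{-1}\|\le1+\mu/\tau=\sigma/\tau.$$

Using $X=\tilde X-\mu E$, we obtain

$$X(H_l^{-1}-R_l)X=\mu^{-1}\big(X-X\tilde X^{-1}X\big)=E-\mu E\tilde X^{-1}E.$$

Together with (A.3) and (A.4), this yields

$$S_l=V^T\big(E-\mu E\tilde X^{-1}E\big)V.$$

By (A.2) and $\mu\le\sigma$,

$$\|S_l\|\le\frac{25\sigma^2}9\Big(\frac\tau{5\sigma^2}+\frac\tau{25\sigma^2}\Big)=\frac23\tau.\qquad\square$$

**Proof of Theorem 3.1, upper bounds.** By Proposition 2.1, the spectrum of $A'$ lies in $[\frac5{6\kappa},\frac65]$, and the proof of its part 4 gives $\|A'\|\le27/23$.

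*Step 1: conditions (4.1).* With the parameters (4.2), $\|H_0\|\le\frac{27}{23}+\frac1{120}<\frac65$. On $[0,\frac65]$ we have

$$|t-t^2q(t)|\le\frac6{5k^2}\le\frac1{90K}=\frac23\sigma_0.$$

Moreover, $5\delta+5K\sigma=\frac56(6\delta)+\frac16(30K\sigma)\le\max\{6\delta,30K\sigma\}$.

With the parameters (4.3), we have $K=0$. The spectrum of $H_0$ lies in $[1,\frac{11}5]$, where $|t-t^2/2|\le\frac12$. In both cases the shifts decrease and (4.1) holds.

*Step 2: convergence.* The update (4.4) is $x\leftarrow x+B_L(b-A'x)$. Let $t=\sigma_L/\lambda_1(A')\le\frac35\delta$. Theorem 4.1 gives

$$\|I-H_L^{1/2}B_LH_L^{1/2}\|=\|H_L^{-1/2}S_LH_L^{-1/2}\|\le\tfrac23t.$$

Since $A'\preceq H_L\preceq(1+t)A'$,

$$\frac{1-2t/3}{1+t}\,A'^{-1}\preceq B_L\preceq(1+2t/3)\,A'^{-1}.$$

Each update therefore multiplies the energy error by at most $\frac53t\le\delta$, and $m$ updates suffice.

*Step 3: cost.* One update makes $2^L$ calls to level 0 and $2^L-1$ reduced corrections.

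In part (a), let $l_*\ge1$ be the first index with $2^{-2^{l_*}}\le6\delta$. Then $2^{l_*}\le2\log(1/\delta)$, and $30K\sigma_l=2^{-2^l}$ for $l\le l_*$. In particular, $\sigma_{l_*}\le\delta/(5K)$. Later shifts decrease by the factor $6\delta$, so

$$L\le l_*+\lceil\gamma_+\log(\kappa/K)\rceil,\qquad2^L\le4\log(1/\delta)\,(\kappa/K)^{\gamma_+}.$$

Level 0 uses $k-1\le11\sqrt K$ products, so one update uses at most $12\sqrt K\,2^L$. The bound follows from $m\log\frac1\delta\le\log\frac1{\delta\epsilon}$.

In part (b), $(6\delta)^3\le\delta/2$ gives $L\le\lceil\gamma_+\log\kappa\rceil+3$. One update uses $2^{L+1}-1\le32\kappa^{\gamma_+}$ products. $\square$

**Proof of Lemma 5.1.** We build a quadratic form on a path by successive refinement. Start with $r+1$ vertices of level 0 and the form

$$Q_0(z)=\sum_{i=0}^{r-1}(z_i-\alpha z_{i+1})^2+\alpha^2z_r^2.$$

For $l=1,\dots,L$, insert a vertex $w$ of level $l$ between each pair of current neighbors $u,v$, and add the term

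$$\alpha^{-l}(z_w-\alpha z_u-\alpha z_v)^2.$$

After step $l$, the only mixed terms are $-2\alpha^{1-l}z_uz_v$ for current neighbors $u,v$. This is true for $l=0$. At step $l$, the added term contributes $2\alpha^{2-l}z_uz_v$, which cancels the old coupling, and it creates the stated couplings with $w$.

Next let $g=\Theta^{-1}e_h$. Then $\|g\|=\|f\|$ and $f^T\Theta g=f_h=1/\det\Theta>0$. Between each pair of neighbors $u,v$, insert $h$ vertices of level $L+1$, with variables $z_w\in\mathbb R^h$, and add

$$\alpha^{-L-1}\frac{\|f\|^2}{f_h}\Big\|z_w-\frac\alpha{\|f\|}(z_uf+z_vg)\Big\|_\Theta^2.$$

This term contributes $2\alpha^{1-L}z_uz_v$, which again cancels the old coupling. Because $\Theta f=e_1$ and $\Theta g=e_h$, it couples $u$ and $v$ only to their new neighbors. The final form is therefore tridiagonal on a path with $N$ edges.

Substitute $z_u=2^{\ell(u)}x_u$, where $\ell(u)$ is the level of $u$, and let $J$ be the matrix of the form in $x$. It is still tridiagonal. A term of level $1\le l\le L$ becomes

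$$\Lambda^l\big(x_w-\alpha2^{\ell(u)-l}x_u-\alpha2^{\ell(v)-l}x_v\big)^2,$$

and the terms of level $L+1$ transform in the same way. The sum of all terms has the form $(Dx)^TG(Dx)$, where $D$ has unit diagonal and $G$ is as in property 1.

Each row of $I-D$ has at most two nonzero entries. The squared norm of column $u$ is at most

$$\alpha^2+2\alpha^2\sum_{l>\ell(u)}4^{\ell(u)-l}\le\tfrac53\alpha^2.$$

Applying the Cauchy–Schwarz inequality in each row gives $\|I-D\|^2\le\frac{10}3\alpha^2$, so $\|I-D\|\le0.92\,\delta$. The Neumann series then gives $\|D^{-1}-I\|\le0.92\,\delta/0.96\le\delta$. This proves property 2.

Finally, minimizing over the variables of levels $L+1,L,\dots,1$ in turn annihilates every added term. The Schur complement of $J$ on level 0 is thus the matrix of $Q_0$, whose inverse is the corresponding submatrix of $J^{-1}$. Inverting the bidiagonal factor of $Q_0$ gives

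$$(J^{-1})_{NN}=\alpha^{-2},\qquad(J^{-1})_{0N}=\alpha^{r-2},\qquad(J^{-1})_{00}=\sum_{i<r}\alpha^{2i}+\alpha^{2r-2}\le2.$$

Property 3 follows. $\square$

**Proof of Lemma 5.2.** Condition on the random choices of the algorithm. Within each round, reveal the answers one at a time, in the order $i=N,N-1,\dots,1$.

At any moment, the answers determine $W_i$ on a subspace $\mathcal S_i$ of dimension at most $2N$. Each query is determined by the past, and each answer involves a single $W_i$. By invariance of Haar measure, the $W_i$ are conditionally independent, and each restricts to a uniformly distributed isometry from $\mathcal S_i^\perp$ onto $(W_i\mathcal S_i)^\perp$.

Let $\bar W_i$ equal $W_i$ on $\mathcal S_i$ and zero on $\mathcal S_i^\perp$. It has norm at most one and rank at most $2N$. Define

$$\bar v_k=\bar W_k\cdots\bar W_1v_0,\qquad\zeta=\frac{2N}{s-2N}.$$

We use the following fact. If $w$ is uniform on the unit sphere of a subspace of dimension at least $s-2N$, and $C$ is a fixed matrix of norm at most one and rank at most $2N$, then

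$$\mathbb E\,Cw=0,\qquad\mathbb E\|Cw\|^2\le\zeta.\tag{A.5}$$

An answer that gives new information about $W_i$ adds a matrix $wz^T$ to $\bar W_i$. Here $w$ and $z$ are unit vectors; one is determined by the past, and the other is conditionally uniform as in (A.5). For $k>i$, the vector $\bar v_k$ changes by

$$(\bar W_k\cdots\bar W_{i+1}w)(z^T\bar v_{i-1}).$$

By (A.5), this change has conditional mean zero and raises $\mathbb E\|\bar v_k\|^2$ by at most $\zeta$.

Let $a_k(t)=\mathbb E\|\bar v_k\|^2$ after round $t$. Consider the moment in round $t+1$ just after the answers about $W_k$ are revealed. At that moment $\|\bar v_k\|\le\|\bar v_{k-1}\|$, and $\bar v_{k-1}$ has not yet changed in this round. At most $2N$ answers remain, so

$$a_k(t+1)\le a_{k-1}(t)+2N\zeta.$$

Since $a_1(0)=0$, we obtain $a_N(N-1)\le2N(N-1)\zeta$.

After the last round, condition on all answers and on $W_1,\dots,W_{i-1}$. Then $v_i-\bar W_iv_{i-1}$ is uniform on a sphere of radius at most one in $(W_i\mathcal S_i)^\perp$. Applying (A.5) with $C=u^T\bar W_N\cdots\bar W_{i+1}$ gives $\mathbb E(Cv_i)^2\le\mathbb E(C\bar W_iv_{i-1})^2+\zeta$. Combining these inequalities for $i=N,\dots,1$ yields

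$$\mathbb E(u^Tv_N)^2\le a_N(N-1)+N\zeta\le2N^2\zeta\le\tfrac1{200}.$$

Markov's inequality completes the proof. $\square$

**Proof of Theorem 3.1, lower bounds.** Use the notation of Lemmas 5.1 and 5.2. Let $r$ be the least positive integer with $\alpha^r<2\epsilon$. Then $\alpha^{r-1}\ge2\epsilon$ and $\epsilon>\alpha^r/2\ge\delta^{2r}$. Hence

$$m\le2r,\qquad\log\frac1{\delta\epsilon}\le3r\log\frac1\delta.\tag{A.6}$$

*Step 1: the instance.* Put $U=\operatorname{diag}(I,\,W_1,\,W_2W_1,\,\dots,\,W_N\cdots W_1)$, and define

$$A=\frac{U(G\otimes I_s)U^T}{\|G\|},\qquad A'=\frac{U(J\otimes I_s)U^T}{\|G\|},\qquad b=e_0\otimes v_0.$$

These matrices are congruent through $U(D\otimes I_s)U^T$, so (A3) holds by Proposition 2.1. Both are block tridiagonal. Their diagonal blocks are deterministic, and block $(i,i-1)$ is a deterministic multiple of $W_i$. A product with either matrix can therefore be simulated by one round of Lemma 5.2. The recycled data chosen in Steps 3 and 4 will be deterministic.

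*Step 2: $N$ products are necessary.* Block $N$ of $x^\star$ equals $\|G\|(J^{-1})_{0N}v_N$, and $\|x^\star\|_{A'}^2=\|G\|(J^{-1})_{00}$. By the Cauchy–Schwarz inequality, every vector $z$ with last block $z_N$ satisfies $\|z_N\|^2\le\|G\|(J^{-1})_{NN}\|z\|_{A'}^2$.

Let $x$ be the output after at most $N-1$ products. Let $u$ be a unit vector parallel to its last block, chosen arbitrarily if that block vanishes. Then

$$\frac{\|x^\star-x\|_{A'}^2}{\|x^\star\|_{A'}^2}\ge\frac{(J^{-1})_{0N}^2}{(J^{-1})_{00}(J^{-1})_{NN}}\big(1-(u^Tv_N)^2\big)\ge2\epsilon^2\big(1-(u^Tv_N)^2\big).$$

Thus (2.1) implies $(u^Tv_N)^2\ge\frac12$, which has probability at most $1/100$. On some fixed instance, the success probability is then at most $1/100$. It remains to choose $\Theta$, $L$, and $Y$.

*Step 3: part (b).* Take $h=1$, $\Theta=1$, and $L=\lfloor\gamma_-\log\kappa\rfloor-4\ge0$. Then $G$ is diagonal, so $A$ does not depend on the $W_i$ and may be given to the algorithm. Its condition number is $\Lambda^{L+1}/\alpha^2\le\Lambda^{L+4}\le\kappa$. By (A.6), $N=2r2^L\ge m\kappa^{\gamma_-}/32$.

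*Step 4: part (a).* Take $L=\lfloor\gamma_-\log(\kappa/K)\rfloor-4\ge0$ and

$$\omega=\ln\frac{\sqrt K+1}{\sqrt K-1},\qquad h=\Big\lceil\frac{\ln(1/\delta)}\omega\Big\rceil,\qquad\Theta=\operatorname{tridiag}(-1,\,2\cosh\omega,\,-1).$$

The spectrum of $\Theta$ lies in $[4\sinh^2\frac\omega2,\,4\cosh^2\frac\omega2]$, so its condition number is at most $\coth^2\frac\omega2=K$. The entries of $f$ are

$$f_i=\frac{\sinh((h+1-i)\omega)}{\sinh((h+1)\omega)}\le e^{-i\omega}.$$

Hence $\|f\|^2\le e^{-\omega}/(2\sinh\omega)$ and $f_h\ge2e^{-(h+1)\omega}\sinh\omega$. Since also $\|\Theta\|\|f\|\ge1$ and $\|f\|\ge f_h$,

$$1\le\frac{\|\Theta\|\|f\|^2}{f_h}\le\frac{e^{(h-1)\omega}}{(1-e^{-\omega})^2}\le\frac K\delta.$$

The left inequality shows that $\|G\|$ is attained on the $\Theta$-blocks. The eigenvalues of $A$ on these blocks are therefore at least $1/K$. The right inequality gives

$$\|G\|/\alpha^2\le4\Lambda^{L+1}K/\delta^3\le\Lambda^{L+4}K\le\kappa.$$

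Thus (A1) holds.

Let $Y$ consist of the coordinate vectors belonging to the scalar blocks of $G$. Its range is invariant under $A$, so (A2) holds. Neither $Y$ nor $\hat A$ depends on the $W_i$.

The quantity $\omega\sqrt K=2\sqrt K\operatorname{artanh}(K^{-1/2})$ decreases in $K$ and is less than $5/2$ at $K=2$. Hence $h\ge\frac14\sqrt K\log(1/\delta)$. With (A.6),

$$N\ge r2^Lh\ge\frac1{384}\sqrt K\Big(\frac\kappa K\Big)^{\gamma_-}\log\frac1{\delta\epsilon}.\qquad\square$$

**Proof of Corollary 3.2.** Compute a new basis once every $1+\lfloor\delta/\delta_0\rfloor$ systems. This happens at most $1+p\delta_0/\delta$ times, and the triangle inequality gives (A3) in between.

To compute a basis for a matrix $A$, draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times y}$. Let $U_1$ contain the lowest $y$ eigenvectors of $A$, let $U_2$ contain the others, and put $\Omega_i=U_i^T\Omega$. We have $\mathbb P[\|\Omega_1^{-1}\|\ge t]\le2.35\sqrt y/t$ [19] and $\mathbb E\|\Omega_2\|_F^2\le n^2$. Hence, for an absolute constant $C\ge1$, the bound $\|\Omega_2\Omega_1^{-1}\|\le C(np)^2$ holds with probability at least $1-1/(100p)$.

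A Chebyshev polynomial $\phi$ of degree $O(\sqrt K\log(np\kappa))$ satisfies $|\phi|\le1$ on $[1/K,1]$ and $\phi\ge C(np)^2\kappa$ on $[0,1/(2K)]$. Set $\mathcal Y=\operatorname{range}(\phi(A)\Omega)$. Computing $Y$ and $\hat A$ takes $O(y\sqrt K\log(np\kappa))$ products.

For a unit vector $f$, split $A^{-1}f=x_1+x_2$, where $x_1$ belongs to the eigenvalues below $1/(2K)$. Then $\|x_2\|_A\le\sqrt{2K}$, and $x_1=\phi(A)U_1c$ for some $c$ with $\|c\|\le1/(C(np)^2)$. The vector

$$\phi(A)\Omega\Omega_1^{-1}c=x_1+\phi(A)U_2\Omega_2\Omega_1^{-1}c$$

lies in $\mathcal Y$ and differs from $x_1$ by at most one in the $A$-norm. Since $(1+\sqrt{2K})^2\le5K$, and since (A2) always holds with constant $\kappa$, it holds here with constant $\min\{5K,\kappa\}$. A union bound and Theorem 3.1(a) complete the proof. $\square$
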